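# Recognizing Perfect Markovian Distributions with More Than Two States

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly positive distribution is perfect if its Markov network displays all of its conditional independences. Binary Markov trees are known to be perfect. We show that deciding perfectness is coNP-complete for trees with two ternary variables and all others binary. For stationary hidden Markov models with strictly positive rational parameters, perfectness at all lengths is undecidable. For every tree, and every choice of the variables that may have arbitrarily many states, we find exactly how large the conditioning sets of the necessary independence tests are. For every graph, when the finite numbers of states are unrestricted, we characterize the families of tests that establish perfectness. The upper bounds for trees rest on a new property of conditional independence.

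## 1 Introduction

A graphical model is read in two ways. When a set of vertices separates two others, the modeler concludes that the corresponding variables are conditionally independent. When it does not, the modeler would like to conclude that they are dependent. The first inference is valid for every strictly positive distribution and its Markov network. A distribution for which the second is also valid is called *perfect*, or faithful. Methods that learn structure from independence tests commonly assume this property.

Becker, Geiger and Meek (2000) proved that the assumption holds automatically on trees, provided that the distribution is strictly positive and either binary or normal. They asked how much computation is needed to establish that a general Markov network is perfect, and which properties of the distribution make that computation possible.

In this paper we study their question for strictly positive distributions of finite-valued variables that may have more than two states. We prove the following, where $n$ is the number of variables.

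- On a tree with one ternary variable and all others binary, tests with at most one conditioning variable suffice. With two ternary variables the problem is coNP-complete, and $2^{n-4}$ tests can be necessary (Theorems 6 and 7).
- No algorithm decides whether a stationary hidden Markov model with strictly positive rational parameters is perfect at all lengths, even if it has a fixed size (Theorem 8).
- Fix a tree and a set $N$ of variables with unrestricted numbers of states, the others being binary. The largest conditioning set that must be examined has exactly $\ell-2$ variables, where $\ell$ is the largest number of leaves of a subtree that branches only in $N$. The number of such subtrees gives the number of tests up to a polynomial in $n$ (Theorem 5).
- On an arbitrary graph with unrestricted numbers of states, a covering condition characterizes the families of tests that establish perfectness. The smallest size of such a family is the number of connected vertex sets with at least three elements, up to a factor $n^2$ (Theorem 9).

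Perfectness has been approached from several directions. It holds for Gaussian covariance trees (Malouche and Rajaratnam, 2011) and for strictly positive distributions that are totally positive of order two (Fallat et al., 2017). It is typical among Bayesian networks (Meek, 1995; Boeken, Forré and Mooij, 2024), although this does not settle the case of a given distribution. Sadeghi (2017) characterizes it by axioms on the whole independence relation. For normal distributions, Soh and Tatikonda (2014) test whether a given independence reflects a separation, and Drton et al. (2024) study the consequences of one independence that the graph does not display. Theorem 9 treats a question of the latter kind for discrete Markov networks.

## 2 Preliminaries

Lowercase letters denote variables and the vertices that represent them, capital letters denote sets, and juxtaposition denotes union. The set of all variables is $V$, and $n=|V|\ge 2$. Unless stated otherwise, variables have finitely many states and distributions are strictly positive. We write $A\perp_P B\mid C$ for conditional independence. The variables in the conditioning set are called *observed*, and an assignment of values to them is a *context*.

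The *Markov network* $G$ of $P$ joins $x$ and $y$ unless $x\perp_P y\mid V\setminus xy$. By the Hammersley–Clifford theorem, $P$ is a product of positive factors on the cliques of $G$. For every such product, separation in $G$ implies conditional independence (Lauritzen, 1996). The distribution is *perfect* if the converse holds too. When $G$ is a tree we call it a *Markov tree*.

**Theorem 1 (Becker, Geiger and Meek, 2000)** *A strictly positive binary or normal distribution whose Markov network is a tree is perfect.*

A *test* is a triple $(x,y\mid Z)$ in which $x$ and $y$ are distinct vertices outside $Z$ that $Z$ does not separate. We do not distinguish it from $(y,x\mid Z)$. Its *order* is $|Z|$. It *fails* if $x\perp_P y\mid Z$, that is, if the joint table of $x$ and $y$ has rank one in every context. Independence of sets implies independence of their members, so $P$ is perfect exactly when no test fails.

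A family of tests is *sufficient* for a class of distributions with Markov network $G$ if every imperfect member of the class fails one of them. Adaptive questioning saves nothing. On a perfect distribution all answers are determined by $G$, and the questions asked must form a sufficient family. Likewise, a question about two unseparated sets can be replaced by a test on an unseparated pair of their members.

On a tree, $P$ is proportional to a product of vertex factors $\phi_v$ and edge factors $\psi_{uv}$. The tree is the Markov network exactly when every matrix $\psi_{uv}$ has rank at least two. In a given context, the *message* from $u$ to a neighbor $v$ is the function of $v$ obtained by multiplying $\psi_{uv}$ by all factors on the side of $u$ and summing out the unobserved variables on that side. For a test whose path is $x=v_0,\dots,v_r=y$, the table of $x$ and $y$ is proportional to

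$$D_0\,\psi_{v_0v_1}\,D_1\,\psi_{v_1v_2}\cdots\psi_{v_{r-1}v_r}\,D_r. \tag{1}$$

Here $D_i$ is the positive diagonal matrix formed from $\phi_{v_i}$ and the messages that reach $v_i$ from outside the path. The rank of Eq. 1 does not depend on $D_0$ or $D_r$.

Several constructions use *signs*, which are variables with values $\pm1$. A vertex may hold several signs, and its value is then their tuple. A message to a sign $\sigma$ is proportional to $1+\mu\sigma$, and we call $\mu$ its *bias*. An observed sign has bias $\pm1$. We use three elementary rules.

- **Combination:** The product of messages with biases $\mu$ and $\nu$ has bias $(\mu+\nu)/(1+\mu\nu)$.
- **Substitution:** Summing a multilinear factor over $\sigma$ against a message of bias $\mu$ replaces $\sigma$ by $\mu$, up to a positive constant.
- **Singularity:** The $2\times2$ matrix with entries $\alpha+\beta\sigma+\gamma\sigma'+\delta\sigma\sigma'$ is singular if and only if $\alpha\delta=\beta\gamma$.

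An edge of *strength* $\theta$, where $0<|\theta|<1$, joins two signs by the factor $1+\theta\sigma\sigma'$. It is nonsingular, and it multiplies a bias by $\theta$.

## 3 New property of conditional independence

The proof of Theorem 1 uses a property called decomposable transitivity, which shortens the path of a failing test. The following property shrinks the conditioning set.

- **Branch elimination:**

$$aeZ\perp_P BD\mid c\ \ \wedge\ \ B\perp_P D\mid c\ \ \wedge\ \ a\perp_P e\mid ZBD$$
$$\Rightarrow\quad B\perp_P c\ \ \vee\ \ D\perp_P c\ \ \vee\ \ a\perp_P e\mid Z. \tag{2}$$

**Theorem 2** *Let $a,e,c,Z,B,D$ be disjoint, let $P$ be strictly positive, and let $c$ be binary. Then Eq. 2 holds, whatever finite numbers of states the other variables have.*

**Proof:** Fix a value $\mathbf Z$. For $i=0,1$, let $W_i$ be the matrix with entries $P(\mathbf a,\mathbf e,\mathbf Z,c=i)$. Put

$$\beta(\mathbf B)=\frac{P(\mathbf B\mid c=1)}{P(\mathbf B\mid c=0)},\qquad \delta(\mathbf D)=\frac{P(\mathbf D\mid c=1)}{P(\mathbf D\mid c=0)}.$$

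By the first two antecedents, the table of $a$ and $e$ in the context $\mathbf Z,\mathbf B,\mathbf D$ is proportional to $W_0+\beta(\mathbf B)\delta(\mathbf D)W_1$. By the third, it has rank one.

Suppose that both $B$ and $D$ depend on $c$. Then neither $\beta$ nor $\delta$ is constant, and their product takes the three values

$$\beta_{\min}\delta_{\min}<\beta_{\max}\delta_{\min}<\beta_{\max}\delta_{\max}.$$

Every $2\times2$ minor of $W_0+tW_1$ is a polynomial in $t$ of degree at most two with three roots, so it vanishes identically. Taking $t=1$ for every $\mathbf Z$ gives $a\perp_P e\mid Z$. $\square$

Unlike decomposable transitivity, this property fails for normal distributions. Take $Z=\emptyset$, $B=\{b\}$ and $D=\{d\}$. Let the precision matrix have diagonal entries $4$, entries $2$ at $ac$ and $ec$, entries $1$ at $ae$, $bc$ and $dc$, and zeros elsewhere. The antecedents hold, and all three conclusions are false.

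## 4 Perfect Markovian trees

Fix a tree $T$ and a set $N$ of its vertices. Let $\mathcal P(T,N)$ be the class of strictly positive distributions with Markov tree $T$ whose variables outside $N$ are binary. The variables in $N$ may have any finite numbers of states.

A subtree is *$N$-branching* if every vertex with at least three neighbors in the subtree belongs to $N$. A test $(x,y\mid Z)$ is *critical* if it meets two conditions:

1. The path from $x$ to $y$ has at least one interior vertex, and all its interior vertices are in $N$.
2. The smallest subtree containing $xyZ$ is $N$-branching, and its set of leaves is $xyZ$.

**Theorem 3** *The critical tests are sufficient for $\mathcal P(T,N)$.*

**Proof:** Among the failing tests of an imperfect $P$, choose $(x,y\mid Z)$ with the shortest path and, subject to this, the smallest order. The path is not a single edge, because edge factors have rank at least two.

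Suppose that an interior vertex $c$ is binary. We repeat the argument for decomposable transitivity in matrix form. Eq. 1 splits as $FDF'$, where $F$ has two columns, $F'$ has two rows, and $D$ is the diagonal matrix at $c$. The matrices $F$ and $F'$ depend on disjoint parts of the context. If each had rank two in some context, both would have rank two in a common context, and so would the product. Hence $(x,c\mid Z)$ or $(c,y\mid Z)$ fails, although its path is shorter. This proves the first condition.

Suppose that $z\in Z$ lies in a branch attached to $x$ or $y$, or that another member of $Z$ separates it from the path. Removing $z$ changes $D_1,\dots,D_{r-1}$ only by scalars, so the test still fails. This contradicts minimality. Hence $xyZ$ is the set of leaves of the subtree that it spans.

Finally, suppose that this subtree branches at a binary vertex $c$. Then $c$ is off the path and unobserved. Let $B$ be the part of $Z$ in one branch of the subtree that leads from $c$ away from the path. Let $D$ be the part in the other such branches, and put $Z_0=Z\setminus BD$. Both $B$ and $D$ are nonempty. Theorem 2 gives

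$$B\perp_P c\ \ \vee\ \ D\perp_P c\ \ \vee\ \ x\perp_P y\mid Z_0.$$

The last alternative contradicts minimality. The first, together with $B\perp_P xyZ_0D\mid c$, makes $B$ independent of $xyZ_0D$. Then $x\perp_P y\mid Z_0D$, which again contradicts minimality. The second alternative is symmetric. $\square$

If all non-leaf vertices are binary, there are no critical tests, and we recover the binary case of Theorem 1. We next show that a critical test can be essentially the only one that fails.

**Theorem 4** *Let $(x,y\mid Z)$ be a critical test with $Z\ne\emptyset$ whose path is $x,c,y$. For a set $Z'$ not containing $c$, let $Z'_c$ consist of those $w\in Z'$ whose path to $c$ avoids $x$, $y$ and the other members of $Z'$. There is a distribution in $\mathcal P(T,N)$ for which a test $(x',y'\mid Z')$ fails if and only if its path contains $x,c,y$ and $Z'_c=Z$.*

**Proof:** Root $T$ at $c$, and let $S$ be the smallest subtree containing $c$ and $Z$. Call $c$, and every vertex with at least two children in $S$, a *gate*. All gates lie in $N$.

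A gate holds one *input* sign for each of its children in $S$. In addition, $c$ holds two signs $\xi$ and $\upsilon$, and every other gate holds an *output* sign. Each remaining vertex holds a single sign.

The edge from a vertex $w$ to its parent $v$ starts at the output sign, or the only sign, of $w$. If $v$ is not a gate, it ends at the sign of $v$. If $v$ is a gate, it ends at the matching input when $w\in S$, at $\xi$ when $w=x$, at $\upsilon$ when $w=y$, and at the first input otherwise. The factors are as follows.

- The edge from $z\in Z$ to a sign $\sigma$ of its parent has the factor $1+(1+z)\sigma/4$.
- An edge from a vertex of $S$ to a child outside $S\cup\{x,y\}$ has a small strength $\eta>0$. All remaining edges have strength $1/2$.
- The vertex $x$ has the factor $1+x/2$.
- A gate other than $c$ has the factor $1+\frac12\prod\sigma$, where the product is over all its signs.
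- With $\tau$ denoting the product of its inputs, $c$ has the factor

$$1+\tau\left(\frac{\xi}{4}+\frac{\upsilon}{4}+\frac{s_0\,\xi\upsilon}{16}\right). \tag{3}$$

The constant $s_0\in(0,1)$ is chosen below. All factors are positive and all edge factors have rank two, so the distribution lies in $\mathcal P(T,N)$.

In a given context, the table of a test has the same rank as a product of $2\times2$ matrices along its path. These are edge factors, positive diagonal matrices, and the gate factors that the path crosses, with biases substituted for their other signs. Only the last kind can be singular.

Consider the *plus context*, in which every observed sign is $+1$. All factors have nonnegative coefficients, so all biases are nonnegative. The biases sent upward along $S$ are positive, by induction starting from $Z$ and from the observed vertices. If $c$ is unobserved, the bias that reaches $\xi$ from $x$ is positive, so Eq. 3 sends a positive bias to each input. By induction starting from $c$ and from the observed vertices, the biases sent downward along $S$ are positive as well.

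It follows that in the plus context a gate other than $c$ contributes a matrix $1+\delta\sigma\sigma'$ with $\delta>0$. If Eq. 3 is crossed between an input $\sigma$ and any other sign $\sigma'$, it contributes $1+\beta\sigma+\delta\sigma\sigma'$ with $\delta>0$. These matrices are nonsingular. Hence no test fails unless its path contains $x,c,y$.

Now take a test $(x',y'\mid Z')$ whose path contains $x,c,y$. This path meets no gate other than $c$. Let $s$ be the product of the biases that enter Eq. 3 through the inputs. It depends only on the set $Z'_c$ and its values. By the singularity rule, the table has rank one exactly when $s_0s=s^2$. Thus the test fails if and only if

$$s\in\{0,s_0\}\quad\text{in every context.} \tag{4}$$

Suppose first that $Z'_c\subseteq Z$. Every edge of strength $\eta$ that can influence $s$ then carries bias zero. Therefore $s$ is a constant in $(0,1)$, independent of $\eta$ and $Z'$, times $\prod_{z\in Z}(1+z)/2$, where an unobserved $z$ is replaced by $0$. We define $s_0$ to be this constant. If $Z'_c=Z$, then Eq. 4 holds. If $Z'_c$ omits $j\geq1$ members of $Z$, the plus context gives $s=2^{-j}s_0$, and Eq. 4 is false.

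Suppose next that $Z'_c$ contains a vertex $w\notin Z$. Compare the plus context with the context in which only the sign that $w$ presents to its parent is changed to $-1$. At $\eta=0$, all upward biases along $S$ are nonzero in both contexts. There are finitely many choices of $Z'$ and $w$, so one sufficiently small $\eta>0$ keeps all of them nonzero.

On the way from $w$ to $s$, the bias is repeatedly multiplied by a nonzero number, combined with a bias of absolute value less than one, or mapped by $\mu\mapsto(1+\mu)/4$. These operations are injective and are the same in both contexts. So $s$ takes two distinct nonzero values, and Eq. 4 is false. $\square$

We can now measure the cost of establishing perfectness on every tree.

**Theorem 5** *Let $\ell$ be the largest number of leaves of an $N$-branching subtree of $T$, and let $K$ be the number of $N$-branching subtrees with at least three leaves.*

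1. *The least $r\ge0$ for which the tests of order at most $r$ are sufficient for $\mathcal P(T,N)$ is $\ell-2$.*
2. *A smallest sufficient family for $\mathcal P(T,N)$ has between $K/n^3$ and $n^2(K+1)$ tests.*

**Proof:** A critical test is determined by an $N$-branching subtree and two of its leaves, and its order is the number of remaining leaves. Theorem 3 therefore gives both upper bounds. If $K=0$, then $\ell=2$ and the lower bounds are trivial.

Otherwise take an $N$-branching subtree $R$ with at least three leaves, and let $c$ be a branching vertex of $R$ farthest from some fixed leaf. At least two branches of $R$ at $c$ are paths. Let $x$ and $y$ be the first vertices of two such branches, and let $Z$ be the set of leaves outside them. Then $(x,y\mid Z)$ satisfies the hypothesis of Theorem 4. Every test that fails for the resulting distribution conditions on a superset of $Z$. Choosing $R$ with $\ell$ leaves proves the first claim.

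The subtree $R$ is determined by $Z$ and its two other leaves, so we obtain at least $K/n^2$ different tests $(x,y\mid Z)$. A given test $(x',y'\mid Z')$ fails for at most $n$ of their distributions, because the choice of $c$ on its path determines $\{x,y\}$ and $Z=Z'_c$. This proves the second claim. $\square$

The construction in Theorem 4 gives a vertex of degree $d$ up to $2^d$ states. A single ternary variable cannot hide as much.

**Theorem 6** *For strictly positive Markov trees with one ternary variable and all other variables binary, the tests of order at most one are sufficient.*

**Proof:** Let $c$ be the ternary variable, put $N=\{c\}$, and take a failing critical test $(x,y\mid Z)$ of least order. Its path is $x,c,y$, and the members of $Z$ lie in different branches at $c$. Let $d_1,d_2,d_3$ be the diagonal entries at $c$ in Eq. 1. By the Cauchy–Binet formula, the table is singular exactly when $\sum_i\alpha_i/d_i=0$, where $\alpha$ depends only on $\psi_{xc}$ and $\psi_{cy}$.

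The branch of $z\in Z$ sends a message $m_z^0$ or $m_z^1$ according to the value of $z$. It would send $m_z^0+m_z^1$ if $z$ were unobserved. Put $t_z=m_z^0/m_z^1$, coordinatewise, and let $\beta_i$ be the value of $\alpha_i/d_i$ when all observed values are $0$. Failure of the test means that

$$\sum_{i=1}^3\beta_i\prod_{z\in A}t_{z,i}=0\qquad\text{for every }A\subseteq Z.$$

If $t_z$ were constant on the support of $\beta$, the three messages of its branch would be proportional there, and $z$ could be removed. So no $t_z$ is constant on that support.

Suppose that $Z$ has two distinct members, with vectors $t$ and $t'$. Then $\beta$ is orthogonal to $1,t,t'$ and $tt'$. Since $1$ and $t$ are linearly independent on the support of $\beta$, this support has three elements, and $1,t$ span $\beta^\perp$. Hence $t'=a+bt$ with $b\ne0$, and so $t^2$ lies in the span of $1$ and $t$. Thus $t$ takes exactly two values, and this span contains a coordinate vector. Then $\beta$ has a zero entry, a contradiction. $\square$

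## 5 Hard Markovian trees

We now count computation rather than tests. A Markov tree is given by positive rational factors, with all edge factors of rank at least two.

**Theorem 7** *Deciding whether a Markov tree is perfect is coNP-complete. It remains so when two variables are ternary and all others are binary. For every $n\ge5$ there is a tree with these numbers of states for which every sufficient family has at least $2^{n-4}$ tests.*

**Proof:** For membership in coNP, we must verify in polynomial time that a given test fails, although it has exponentially many contexts. The test fails exactly when the squares of all $2\times2$ minors of its unnormalized table, summed over all contexts, add up to zero. Each square expands into products of four entries. The sum of such a product over all contexts is a partition function on the same tree, in which every unobserved vertex holds four values and every observed vertex holds one. Message passing computes it exactly in polynomial time.

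For hardness we use Subset Product, which is NP-complete (Garey and Johnson, 1979). Given integers $a_1,\dots,a_m\ge2$ and $b\ge1$, it asks whether $\prod_{i\in I}a_i=b$ for some set $I$.

The tree has adjacent ternary vertices $c$ and $u$. Binary leaves $x,y$ are attached to $c$, and binary leaves $z_1,\dots,z_m$ are attached to $u$. States are numbered from $0$. Put

$$\psi_{xc}=\begin{pmatrix}1&1&1\\1&3&2\end{pmatrix},\quad \psi_{yc}=\begin{pmatrix}1&1&1\\2&3&1\end{pmatrix},\quad \psi_{cu}=\begin{pmatrix}24&20&4\\3&4&1\\8&12&4\end{pmatrix},\quad \phi_u=(1,1,1/b),$$

$$\psi_{uz_i}(u,0)=\frac{4a_i-4}{4a_i-3}\,2^{-u},\qquad \psi_{uz_i}(u,1)=\frac{(2a_i-1)^u}{4a_i-3}.$$

Summing out $c$ gives the following tables of $x$ and $y$ for $u=0,1,2$:

$$W_0=\begin{pmatrix}35&65\\49&91\end{pmatrix},\qquad W_1=\begin{pmatrix}36&64\\56&100\end{pmatrix},\qquad W_2=\begin{pmatrix}9&15\\15&25\end{pmatrix}.$$

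Direct expansion shows that

$$\det(d_0W_0+d_1W_1+d_2W_2)=16\,(d_1^2-d_0d_2). \tag{5}$$

The ratio $d_0d_2/d_1^2$ is multiplicative under coordinatewise products of vectors. It equals $1$ for both messages of an observed $z_i$, because they are geometric sequences. An unobserved $z_i$ sends $(1,1,a_i)$, whose ratio is $a_i$. By Eq. 5,

$$x\perp_P y\mid\{z_i:i\notin I\}\quad\Longleftrightarrow\quad\prod_{i\in I}a_i=b. \tag{6}$$

No other test fails. A test on $x,y$ that observes $u$ passes because $\det W_1\neq0$. Tests on adjacent vertices always pass. Tests on $x,u$, on $y,u$, and on $c,z_i$ pass by Eq. 1, because $\det\psi_{cu}=32$.

The remaining pairs are $z_i,z_j$, then $x,z_i$, and $y,z_i$. In each context, the two binary variables of such a pair are independent given $u$. Their covariance is nonzero if the odds of each are strictly monotone in $u$. This is clear for $z_i$. Whether or not $y$ is observed, the odds of $x=1$ for $u=0,1,2$ are $7/5$, a number in $[14/9,\,25/16]$, and $5/3$, so they increase. Whether or not $x$ is observed, the odds of $y=1$ are $13/7$, a number in $[16/9,\,25/14]$, and $5/3$, so they decrease.

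Thus $P$ is perfect exactly when the instance has no solution. For the last claim, let the $a_i$ be distinct primes. Each of the $2^m=2^{n-4}$ tests in Eq. 6 is then the only failing test for a suitable $b$. $\square$

A hidden Markov model describes infinitely many trees with finitely many parameters. It consists of a homogeneous Markov chain $h_1,h_2,\dots$ and outputs $o_1,o_2,\dots$, where each $o_t$ is drawn from $h_t$ through a fixed emission matrix. We call the model *perfect* if the distribution of $h_1,o_1,\dots,h_m,o_m$ is perfect for every $m$. By Theorem 3, applied to each component of the Markov network, every strictly positive model with two hidden states is perfect.

**Theorem 8** *Consider stationary hidden Markov models with $256$ hidden states, $257$ output symbols and strictly positive rational parameters. It is undecidable whether such a model is perfect. It is also undecidable whether any statement $o_s\perp_P o_t\mid Z$ holds with $s\neq t$ and $Z$ a finite set of other outputs.*

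**Proof:** We use the mortality problem of Paterson (1970) in the following form. Given two $15\times15$ integer matrices $M_0,M_1$, it is undecidable whether some finite product of them is zero (Cassaigne et al., 2014). The choice between observing an output and leaving it unobserved will select one of the two matrices.

We first embed arbitrary matrices in stochastic ones, an idea that goes back to Turakainen (1969). Let $J$ be the $16\times16$ matrix with all entries $1/16$. Let $E$ be a rational $16\times15$ matrix whose columns are a basis of the vectors with sum zero. For a $15\times15$ matrix $M$, put

$$[M]=J+EM(E^{\top}E)^{-1}E^{\top}.$$

Then $[M][M']=[MM']$ and $\operatorname{rank}[M]=1+\operatorname{rank}M$. The rows and columns of $[M]$ sum to one, and $[M]$ is positive when $M$ is small. Define

$$L=[I/2],\qquad A=\tfrac12[\varepsilon M_1],\qquad B=[\varepsilon M_0],\qquad R=\tfrac12[\varepsilon(8M_0-4M_1)].$$

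The matrix $L$ is the average of $J$ and the identity, so it is positive and invertible. We can compute a rational $\varepsilon>0$ that makes $A$, $B$ and $R$ positive. The definitions give $A+LRL=B$.

The hidden states are the pairs $(i,j)$ with $1\le i,j\le16$. The output symbols are the pairs $(k,l)$ in the same range, and one more symbol $*$. Assign to each symbol a positive matrix:

$$C_*=A,\qquad C_{(k,l)}(i,j)=L(i,k)\,R(k,l)\,L(l,j).$$

These matrices sum to $B$, and each $C_{(k,l)}$ has rank one. The initial probability of $(i,j)$ is $B(i,j)/16$. The transition probability from $(i,j)$ to $(i',j')$ is $L(j,i')B(i',j')$. The state $(i,j)$ emits the symbol $o$ with probability $C_o(i,j)/B(i,j)$.

The model is strictly positive, and it is stationary because $L$ and $B$ are doubly stochastic. Its first $m$ steps have probability

$$\frac1{16}\prod_{t=1}^{m}C_{o_t}(i_t,j_t)\prod_{t=1}^{m-1}L(j_t,i_{t+1}). \tag{7}$$

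The transition matrix has rank $16$. The emission matrix has rank $256$, because its columns other than $*$ form $L\otimes L$ up to positive row and column scalings. So the Markov network is the tree with edges $h_th_{t+1}$ and $h_to_t$.

A test on the adjacent pair $h_t,o_t$ passes. Every other test has one endpoint at a time $s$ and the other at a time $t>s$, and no hidden variable between these times is observed. Since the emission matrix has full row rank, replacing an endpoint $o_s$ or $o_t$ by its hidden neighbor does not change the rank of Eq. 1. By Eq. 7, this rank equals that of

$$L\,X_{s+1}\,L\,X_{s+2}\cdots X_{t-1}\,L, \tag{8}$$

where $X_q=C_{o_q}$ if $o_q$ is observed, and $X_q=B$ otherwise.

If an observed symbol in Eq. 8 differs from $*$, the product has rank one. The test is therefore decided by the contexts in which all these symbols are $*$. Put $w_q=1$ if $o_q$ is observed and $w_q=0$ otherwise. In these contexts, Eq. 8 is a positive multiple of

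$$[\,\delta\,M_{w_{s+1}}\cdots M_{w_{t-1}}\,]$$

for some $\delta>0$, where the empty product is the identity. Its rank is one exactly when $M_{w_{s+1}}\cdots M_{w_{t-1}}=0$.

Every binary word $w$ arises from a test that involves outputs only. Hence the following are equivalent: some product of $M_0,M_1$ is zero, some test on the outputs fails, and the model is imperfect. $\square$

## 6 Perfect Markovian networks

Let $G$ now be any graph, and let $\mathcal P(G)$ be the class of strictly positive distributions with Markov network $G$ and arbitrary finite numbers of states.

The *core* of a test $(x,y\mid Z)$ consists of $x$, $y$, and those components of $G\setminus xyZ$ that are adjacent to both $x$ and $y$. A *link* is a triple $(x,y,C)$ with distinct $x,y\in C$ and $|C|\ge3$, such that $C$, $C\setminus x$ and $C\setminus y$ are connected. Every core with at least three vertices gives a link. Conversely, for a link $(x,y,C)$, the core of $(x,y\mid V\setminus C)$ is $C$.

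A test $(x',y'\mid Z')$ *covers* the link $(x,y,C)$ if every path from $x'$ to $y'$ that avoids $Z'$ contains both $x$ and $y$, and the core of $(x,y\mid Z')$ is $C$.

**Theorem 9** *A family of tests is sufficient for $\mathcal P(G)$ if and only if it covers every link. If $G$ has $\gamma$ connected vertex sets with at least three elements, then a smallest sufficient family has between $\gamma/n^2$ and $n^2\gamma$ tests.*

**Proof:** Let $(x,y\mid Z)$ have core $C$. Multiply the clique factors that meet $C\setminus xy$ or contain both $x$ and $y$, and sum out $C\setminus xy$. The result involves only $x$, $y$ and $Z$. All other factors merely rescale the rows and columns of this table, whether we condition on $Z$ or on $V\setminus C$. Hence

$$x\perp_P y\mid Z\quad\Longleftrightarrow\quad x\perp_P y\mid V\setminus C. \tag{9}$$

Suppose that the family covers every link and that $(x,y\mid Z)$ fails. Its core $C$ is not $\{x,y\}$, for then $x$ and $y$ would be adjacent, and Eq. 9 would contradict the definition of $G$. So some $(x',y'\mid Z')$ in the family covers $(x,y,C)$, and Eq. 9 gives $x\perp_P y\mid Z'$.

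Name the vertices so that $x$ precedes $y$ on a path from $x'$ to $y'$ that avoids $Z'$. If $x'\ne x$, then $xZ'$ separates $x'$ from $y$, so $x'\perp_P y\mid Z'$. If $y'\ne y$, then $yZ'$ separates $x'$ from $y'$. In all cases $x'\perp_P y'\mid Z'$ follows, and the family is sufficient.

For the converse, fix a link $(x,y,C)$. For each test $(x',y'\mid Z')$ that does not cover it, we construct a strictly positive distribution that factors on $G$ and satisfies

$$x\perp y\mid V\setminus C\qquad\text{and}\qquad\neg\,(x'\perp y'\mid Z'). \tag{10}$$

We then take the independent product of these distributions, as in Geiger and Pearl (1993). An independence holds in the product exactly when it holds in every component. For an edge $uv$, the test $(u,v\mid V\setminus uv)$ covers no link, so the product has Markov network $G$. It is imperfect, and every test that it fails covers $(x,y,C)$. This proves necessity once Eq. 10 is established.

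There are three cases. In each, vertices that are not mentioned hold independent signs.

*Case 1: Some path from $x'$ to $y'$ that avoids $Z'$ has no subpath joining $x$ and $y$ within $C$.* Put signs on this path, joined by edges of strength $1/2$. Eq. 10 holds.

Assume from now on that Case 1 does not apply. Every such path then contains $x$ and $y$, so the core $C'$ of $(x,y\mid Z')$ differs from $C$. Fix one such path, with $x$ before $y$. Let $\pi_1$ be its part from $x'$ to $x$, and let $\pi_2$ be its part from $y$ to $y'$.

Neither part meets $C'\setminus xy$, since otherwise $x$ or $y$ could be bypassed. Thus, for every path $\rho$ from $x$ to $y$ in $C'$, the concatenation $\pi_1\rho\pi_2$ is a path that avoids $Z'$. Consequently every such $\rho$ lies in $C$.

*Case 2: Some component $Q'$ of $C'\setminus xy$ is not a component of $C\setminus xy$.* Choose $\rho$ with nonempty interior in $Q'$. This interior also lies in a component $Q\ne Q'$ of $C\setminus xy$. Within $Q\cup Q'$, take a shortest path $\lambda$ from the interior of $\rho$ to a vertex $w\notin Q\cap Q'$, and let $c$ be its first vertex.

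If $w\in Q'\setminus Q$, then $w\notin C$ and $w\notin Z'$. If $w\in Q\setminus Q'$, then $w\in C$ and $w\in Z'$. So $w$ is observed in exactly one of the two statements of Eq. 10. The other vertices of $\lambda$ and $\rho$ are observed in neither, and $\lambda$ meets $\pi_1\rho\pi_2$ only at $c$.

Put signs on $\pi_1\rho\pi_2$ and $\lambda$, joined by edges of strength $1/2$. Let $c$ hold three signs $\xi,\upsilon,\tau$, facing $x,y,w$ respectively, with the factor

$$1+\frac{\tau(\xi+\upsilon)}4+\frac{\kappa\,\xi\upsilon}{16}.$$

If the bias that reaches $\tau$ is $s$, the resulting matrix in $\xi,\upsilon$ is singular exactly when $s^2=\kappa$. If $\lambda$ has $j$ edges, then $s^2=4^{-j}$ when $w$ is observed, and $s=0$ otherwise. Choose $\kappa$ to be the value of $s^2$ under conditioning on $V\setminus C$. Eq. 10 follows from Eq. 1.

*Case 3: Every component of $C'\setminus xy$ is a component of $C\setminus xy$.* Since $C'\ne C$, the set $C\setminus xy$ has a further component $Q$. Take a path $\rho$ from $x$ to $y$ in $C'$, and a path $\rho'$ from $x$ to $y$ with nonempty interior in $Q$. The path $\rho'$ meets $Z'$, for otherwise it would lie in $C'$.

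Put one chain of signs on $\pi_1\rho\pi_2$ and another on $\rho'$, sharing only the signs at $x$ and $y$. Any other vertex that lies on both chains holds two signs. Choose the strengths so that their product is some $\theta\ne0$ along $\rho$ and $-\theta$ along $\rho'$.

Given $V\setminus C$, the two paths contribute $(1+\theta xy)(1-\theta xy)=1-\theta^2$, so $x$ and $y$ are independent. Given $Z'$, the second chain is cut and contributes only vertex factors at $x$ and $y$. The ends of the first chain are then dependent by Eq. 1. This proves Eq. 10.

It remains to count. Every connected set with at least three vertices gives a link, by taking two leaves of a spanning tree, and it gives fewer than $n^2$ links. Each link $(x,y,C)$ is covered by $(x,y\mid V\setminus C)$. Each test covers fewer than $n^2$ links, since $x$ and $y$ determine $C$. The bounds follow. $\square$

## 7 Discussion

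A binary vertex of a tree limits hidden independences in two ways. It cannot be interior to the path of a minimal failing test, which is the mechanism behind Theorem 1. It also cannot merge two branches of the evidence in such a test, which is the content of branch elimination. Theorem 5 shows that these two restrictions determine the order of the necessary tests when the other variables have enough states. Theorem 7 shows that two ternary variables can already force exponentially many tests.

Theorem 8 implies that no computable function of the parameters bounds the length at which an imperfect hidden Markov model first reveals an extra independence. For such models, a general guarantee of perfectness has to come from structural assumptions, such as a binary hidden chain.

Our results have two limits. They concern exact independence, and the dependences in our constructions can be very weak, so they do not settle the complexity of approximate versions. Also, the lower bounds of Theorems 5 and 9 let the numbers of states grow with the graph, and we have not determined the smallest sufficient family for every prescribed list of numbers of states. It remains open how few hidden states make perfectness undecidable, and in particular whether three are enough.
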